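\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\calclayout

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\HS}{\operatorname{HS}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Data-Driven Block Lengths]{Bootstrapping Covariance Operators with Data-Driven Block Lengths: the Exact Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consistency of the block bootstrap is usually proved for deterministic block lengths, while in practice the block length is computed from the data. We determine when this is legitimate. Under a projective dependence condition, the sequential block bootstrap for covariance operators is consistent for every data-driven block length that tends to infinity and is of smaller order than the sample size. The moment required is $E\|X\|^4\log\log\log\log\|X\|$, and the fourfold logarithm is exact. For every distribution of $\|X\|$ with finite fourth moment for which this moment is infinite, there is an absolutely regular white noise such that all deterministic block lengths work and a data-driven one fails. The proofs rest on a sharp martingale inequality: choosing among $R$ partitions inflates the quadratic variation by a factor of order at most $\log\log\log R$. We give an application to changepoint tests.
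\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature overview}

Tests that use the whole covariance operator of a functional time series have limit laws depending on an infinite dimensional nuisance parameter, so their critical values are often obtained by resampling blocks. Dehling et al.~\cite{DSW} and Sharipov et al.~\cite{STW} justified the nonoverlapping block bootstrap for means and partial sum processes in Hilbert spaces. Sharipov and Wendler~\cite{SW} transferred these results to covariance operators, with $4+\delta$ moments for the empirical covariance operator and $8+\delta$ moments for its sequential version. Pilavakis et al.~\cite{PPS} treated moving blocks. For real observations, consistency is known under very weak conditions, see Radulovi\'c~\cite{Rad} and Tewes et al.~\cite{TPN}.

In all these theorems, the block length is fixed before the data are seen. In~\cite{SW}, it also has to be $O(n^{1-\epsilon})$ and constant between consecutive powers of two. The simulations in the same article include a block length computed from the sample by the method of Rice and Shang~\cite{RS}, and such rules are common practice, see Hall et al.~\cite{HHJ} and Politis and White~\cite{PW}.

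The closest results on random tuning parameters that we know are the following. Andrews~\cite{And} and de Jong and Davidson~\cite{dJD} allow a random bandwidth in long run variance estimation, if it has the same order of magnitude as a deterministic sequence. Politis et al.~\cite{PRW} allow data-dependent block sizes for subsampling. A subsampling distribution function is an average of bounded variables. The bootstrap distribution is a convolution power of it~\cite{TPN}, and is therefore sensitive to a few large block sums.

We ask when the block length may be chosen from the data in an arbitrary way. The conditions that suffice for all deterministic choices turn out not to be enough, and under these conditions the restriction to one order of magnitude cannot be relaxed at all. However, the restriction disappears completely if the moment condition is strengthened by a fourfold logarithm, and no smaller factor will do. To our knowledge, this is new also for the mean of real observations. In particular, the conclusions of~\cite{SW} hold for arbitrary data-driven block lengths, and the sequential bootstrap does not need eight moments.

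The problem is related to the quadratic variation of martingales. For Brownian motion, Dudley~\cite{Dud} proved convergence along deterministic partitions if the $s$-th has mesh $o(1/\log s)$, and Taylor~\cite{Tay} found the exact variation over all partitions. Lewko and Lewko~\cite{LL} treat random walks. Monroe~\cite{Mon} constructed a martingale whose quadratic variations along deterministic nested partitions are unbounded. Our upper bound combines the ideas of Dudley and Taylor on the intrinsic time scale of the martingale. Our lower bound is a quantitative and stationary form of Monroe's phenomenon.

The remainder of this section fixes the notation. Section~\ref{sec2} contains the theorems, Section~\ref{sec3} the application to changepoints, and Section~\ref{sec4} the proofs.

\subsection{Hilbert-Schmidt operators}

All Hilbert spaces are real, separable and nonzero. Let $(X_i)_{i\in\Z}$ be stationary with values in a Hilbert space $H$ and $E\|X_0\|^4<\infty$. The Hilbert-Schmidt operators form the Hilbert space $H\otimes H$, and $\|x\otimes y\|_{\HS}=\|x\|\|y\|$. We write $x^{\otimes2}=x\otimes x$, $\bar X_n=\frac1n\sum_{i\le n}X_i$ and
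\[
V_X=E(X_0-EX_0)^{\otimes2},\qquad \hat V_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^{\otimes2},\qquad
W_n(t)=\frac{[nt]}{\sqrt n}\big(\hat V_{[nt]}-V_X\big).
\]
Up to a negligible error, $W_n$ is the partial sum process of
\begin{equation}\label{eqY}
Y_i=(X_i-EX_0)^{\otimes2}-V_X .
\end{equation}
Autocovariance and cross covariance operators are included by passing to direct sums, as in~\cite{SW}. We first study general centered sequences $(Y_i)$ in a Hilbert space $G$, and then specialize to \eqref{eqY}.

\subsection{Dependence conditions}

Put $\ell_1(x)=\log(e+x)$, $\ell_{j+1}=\ell_1\circ\ell_j$ and
\[
\Phi(x)=x^2\ell_4(x),\qquad \|Z\|_\Phi=\inf\{\lambda>0:E\Phi(\|Z\|/\lambda)\le1\}.
\]
The function $\Phi$ is convex with $\Phi(2x)\le8\Phi(x)$. The Orlicz norm satisfies $\|Z\|_2\le\|Z\|_\Phi\le C_q\|Z\|_q$ for all $q>2$, where $\|Z\|_q^q=E\|Z\|^q$.

Let $(\xi_i)_{i\in\Z}$ be stationary and ergodic, $\F_i=\sigma(\xi_j:j\le i)$ and $\mathcal P_i=E[\,\cdot\,|\F_i]-E[\,\cdot\,|\F_{i-1}]$. For $Y_i=f((\xi_{i+j})_{j\in\Z})$, we use the condition of Hannan~\cite{Han} in two norms:
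\begin{align}
E[Y_0|\F_{-\infty}]=0,\qquad &\sum_{j\in\Z}\|\mathcal P_0Y_j\|_2<\infty,\tag{$\mathrm H_2$}\label{H2}\\
E[Y_0|\F_{-\infty}]=0,\qquad &\sum_{j\in\Z}\|\mathcal P_0Y_j\|_\Phi<\infty.\tag{$\mathrm H_\Phi$}\label{HP}
\end{align}
No mixing is assumed. For martingale differences, these conditions reduce to $E\|Y_0\|^2<\infty$ and $E\Phi(\|Y_0\|)<\infty$. Under \eqref{H2}, the long run covariance operator $C_\infty=\sum_{j\in\Z}E[Y_0\otimes Y_j]$ is the covariance operator of $\sum_j\mathcal P_0Y_j$. We write $W$ for a Brownian motion in $G$ with covariance operator $C_\infty$, and $S_n(t)=n^{-1/2}\sum_{i\le nt}Y_i$ for $t\in[0,1]$.

\subsection{Bootstrap}

For a block length $p$, let $k=[n/p]$. We draw $k$ index intervals $B_1,\dots,B_k$ independently and uniformly, either from $\{(j-1)p+1,\dots,jp\}$, $1\le j\le k$ (nonoverlapping blocks~\cite{Car}), or from all intervals of length $p$ in $\{1,\dots,n\}$ (moving blocks~\cite{Kun}). \emph{All results hold for both methods.} Concatenating the blocks gives the bootstrap sample and the processes
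\[
S^\star_{n,p}(t)=\frac1{\sqrt{kp}}\sum_{i\le kpt}(Y_i^\star-\bar Y_n),\qquad
W^\star_{n,p}(t)=\frac1{\sqrt{kp}}\sum_{i\le kpt}\big((X_i^\star-\bar X^\star)^{\otimes2}-\hat V_n\big),
\]
where $\bar X^\star$ is the mean of the bootstrap sample. We write $E^\star$ for the expectation given the data. Let $\varrho$ be the bounded Lipschitz distance between laws on the Skorokhod space $D_G[0,1]$. In $\varrho(S^\star_{n,p},W)$, the first argument stands for the conditional law.

A \emph{rule} is a sequence of block lengths $\hat p_n\in\{1,\dots,n\}$ that are measurable functions of the first $n$ observations. It is \emph{admissible} if $\hat p_n\to\infty$ and $\hat p_n/n\to0$ in probability. It is \emph{consistent} if $\varrho(S^\star_{n,\hat p_n},W)\to0$ in probability. For covariance operators, we require the same of $W^\star_{n,\hat p_n}$.

\section{Main results}\label{sec2}

\subsection{Maximal inequalities}

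For $y_1,\dots,y_n\in G$ and an interval $I$ of integers, let
\[
y(I)=\sum_{i\in I}y_i,\qquad O_y(I)=\max\{\|y(J)\|:J\subset I\text{ an interval}\},
\]
with $O_y(\emptyset)=0$. Let $\mathcal D_m$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^m$, the last of which may be shorter. With $m(p)=\lceil\log_2p\rceil$, put
\[
T_m(y)=\sum_{I\in\mathcal D_m}O_y(I)^2,\qquad \M_n(y)=\max_{0\le m\le m(n)}\big(T_m(y)/n\big)^{1/2}.
\]
The seminorm $\M_n$ controls the bootstrap for all block lengths at once, see Lemma~\ref{lemBoot}.

\begin{theo}\label{thMax}
There are absolute constants $c,C>0$ such that the following holds for square integrable martingale differences $d_1,\dots,d_n$ in a Hilbert space.
\begin{enumerate}
\item For any deterministic partitions $\mathcal I_1,\dots,\mathcal I_R$ of $\{1,\dots,n\}$ into intervals,
\[
E\max_{s\le R}\Big(\sum_{I\in\mathcal I_s}O_d(I)^2\Big)^{1/2}\le C\Big(\ell_3(R)\sum_{i=1}^nE\|d_i\|^2\Big)^{1/2}.
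\]
For every $R$, the reverse inequality with $c$ in place of $C$ holds for some nonzero real martingale and some partitions, each into intervals of equal length.
\item $E\M_n(d)\le C\max_{i\le n}\|d_i\|_\Phi$.
\end{enumerate}
\end{theo}

The four logarithms arise as follows. One comes from grouping the block lengths into dyadic scales, one from exponential concentration for the blocks carrying little variance, and two from the law of the iterated logarithm for the few remaining blocks.

\subsection{Bootstrap consistency}

A \emph{range} is a sequence of integer intervals $[p_n^-,p_n^+]$ with $p_n^-\to\infty$ and $p_n^-\le p_n^+=o(n)$. Every admissible rule lies in some range with probability tending to one.

\begin{theo}\label{thMean}
Let $(Y_i)$ satisfy \eqref{H2}, so that $S_n\Rightarrow W$, and let $[p_n^-,p_n^+]$ be a range. Assume one of the following conditions:
\begin{enumerate}
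\item $p_n^+/p_n^-$ is bounded,
\item $(Y_i)$ satisfies \eqref{HP}.
\end{enumerate}
Then
\[
\max_{p_n^-\le p\le p_n^+}\varrho(S^\star_{n,p},W)\longrightarrow0\quad\text{in probability}.
\]
In particular, under \eqref{HP} every admissible rule is consistent.
\end{theo}

\begin{theo}\label{thCov}
Let $(X_i-EX_0)$ satisfy \eqref{H2} and define $Y_i$ by \eqref{eqY}. Then Theorem~\ref{thMean} holds with $W_n$ and $W^\star_{n,p}$ in place of $S_n$ and $S^\star_{n,p}$.

Both $(X_i-EX_0)$ and $(Y_i)$ satisfy \eqref{HP} in the following situation: $(\xi_i)$ is absolutely regular with coefficients $\beta_m$, we have $E\|X_0-E[X_0|\xi_{-m},\dots,\xi_m]\|^2\le a_m$, and for some $0<\delta'<\delta$
\begin{equation}\label{eqNED}
E\|X_0\|^{4+\delta}<\infty,\qquad\sum_ma_m^{\delta'/(2+2\delta')}<\infty,\qquad\sum_m\beta_m^{\delta'/(4+\delta')}<\infty .
\end{equation}
\end{theo}

The assumptions of either bootstrap theorem in~\cite{SW} imply \eqref{eqNED} for suitable $\delta$ and $\delta'$. Nothing has to be known about the rule except admissibility. It need not settle at any rate, and it may be selected after comparing the results for several block lengths.

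\subsection{Necessity of the conditions}

Neither condition in Theorem~\ref{thMean} can be weakened. We say that the bootstrap \emph{fails on a range} if there is an inconsistent rule with values in this range, whose bootstrap variance tends to infinity in probability along a subsequence.

\begin{theo}\label{thFail}
\begin{enumerate}
\item For every range with $p_n^+/p_n^-$ unbounded, there are stationary, absolutely regular, real martingale differences with finite variance for which the bootstrap fails on this range.
\item Let $F$ be any centered distribution on $\R$ with finite variance and $\int\Phi(|x|)\,dF=\infty$. There are stationary, absolutely regular martingale differences with marginal distribution $F$ for which the bootstrap fails on some range.
\end{enumerate}
For nonoverlapping blocks, the inconsistent rule is to take the block length in the range with the largest bootstrap variance.
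\end{theo}

By Theorem~\ref{thMean}, every deterministic admissible rule is consistent in these examples.

For covariance operators, we obtain a characterization. Call $(X_i)$ a \emph{homoscedastic white noise} if it is stationary and ergodic, and the conditional expectations of $X_i$ and $X_i^{\otimes2}$ given $(X_j)_{j<i}$ are $0$ and $V_X$.

\begin{theo}\label{thIff}
Let $Q$ be a distribution on $[0,\infty)$ with finite fourth moment, and consider all homoscedastic white noises in $H$ with $\|X_0\|\sim Q$. For each of them, every deterministic admissible rule is consistent for the covariance operator. Moreover, the following statements are equivalent:
\begin{enumerate}
\item $\int x^4\ell_4(x)\,dQ(x)<\infty$.
\item For each of them, every admissible rule is consistent.
\item For each absolutely regular one, every admissible rule is consistent.
\end{enumerate}
\end{theo}

Necessity refers to the class of processes with a given marginal distribution. We do not claim that the moment condition is necessary for each single process.

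\section{Change of covariance operator}\label{sec3}

Consider the CUSUM statistic and its bootstrap version
\[
C\!S_n=\max_{m\le n}\frac m{\sqrt n}\|\hat V_m-\hat V_n\|_{\HS},\qquad
C\!S_n^\star=\sup_{t\in[0,1]}\|W^\star_{n,\hat p_n}(t)-tW^\star_{n,\hat p_n}(1)\|_{\HS}.
\]
The test rejects if $C\!S_n$ exceeds the conditional $(1-\alpha)$-quantile of $C\!S_n^\star$, where $0<\alpha<1$. A selection rule may mistake a change for strong dependence and return very long blocks, so it is useful that no rate is prescribed for $\hat p_n$.

\begin{cor}\label{corCP}
Let $(X_i')$ and $(X_i'')$ be stationary with the same mean. Assume for both that the centered sequence satisfies \eqref{H2} and the sequence \eqref{eqY} satisfies \eqref{HP}.
\begin{enumerate}
\item If $X_i=X_i'$ for all $i$, $C_\infty\ne0$ and the rule is admissible, the rejection probability tends to $\alpha$.
\item Let $X_i=X_i'$ for $i\le\theta n$ and $X_i=X_i''$ otherwise, where $0<\theta<1$ and $V_{X'}\neq V_{X''}$. If $\hat p_n/n\to0$ in probability, the rejection probability tends to $1$.
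\end{enumerate}
\end{cor}

\section{Proofs}\label{sec4}

The constants $c$ and $C$ may change from line to line, and $\|\cdot\|_\infty$ is the supremum norm of a path.

\subsection{Auxiliary results}

In the first two lemmas, $d_1,\dots,d_n$ are square integrable martingale differences for an arbitrary filtration $(\F_i)$, with $\F_{n+1}=\F_n$, and all constants are absolute. Write $O=O_d$ and
\[
\tau_i=\|d_i\|^2+E[\|d_i\|^2|\F_{i-1}],\qquad A_i=\sum_{j\le i}\tau_j,\qquad\nu(u)=\min\{0\le i\le n:A_i\ge u\},
\]
where $\min\emptyset=n+1$. A \emph{window} is a deterministic interval $U=[u,u')\subset[0,\infty)$, with length $|U|$. The set $J_U=\{i:\nu(u)<i<\nu(u')\}$ consists of the indices $i$ with $A_{i-1},A_i\in U$.

The first proof uses a pathwise Doob inequality in the spirit of~\cite{ABPST} and a supermartingale of the type studied in~\cite{Del}.

\begin{lem}\label{lemExp}
Let $\mathcal I$ be a deterministic partition into intervals and $U=[u,u')$ a window. Then $Z_U=\sum_{I\in\mathcal I}O(I\cap J_U)^2$ is $\F_{\nu(u')}$-measurable, and with $c_0=1/512$,
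\[
E\big[\exp(c_0Z_U/|U|)\,\big|\,\F_{\nu(u)}\big]\le e .
\]
\end{lem}

\begin{proof}
Measurability is clear. Consider first a path $z_i=z_{i-1}+d_i$ starting at $0$. Let $x_i=\|z_i\|$, $\bar x_i=\max_{j\le i}x_j$ and $e_i=z_{i-1}/x_{i-1}$, with $e_i=0$ if $x_{i-1}=0$. Since $x_i\ge x_{i-1}+\langle e_i,d_i\rangle$,
\[
(\bar x_i-x_i)^2=(\bar x_{i-1}-x_i)_+^2\le(\bar x_{i-1}-x_{i-1}-\langle e_i,d_i\rangle)^2 .
\]
So the increment of $x_i^2+(\bar x_i-x_i)^2$ is at most $\langle h_i,d_i\rangle+2\|d_i\|^2$, where $h_i=(4x_{i-1}-2\bar x_{i-1})e_i$. Hence
\begin{equation}\label{eqPath}
\tfrac12\bar x_t^2\le\sum_{i\le t}\big(\langle h_i,d_i\rangle+2\tau_i\big),\qquad\|h_i\|\le2\bar x_{i-1}.
\end{equation}

Start such a path at time $\nu(u)$ and restart it from $0$ at the beginning of each $I\in\mathcal I$. The resulting $h_i$ are predictable. Because $e^{x-x^2}\le1+x+x^2$ for all real $x$,
\[
\mathcal E_t=\exp\sum_{\nu(u)<i\le t}\big(\theta\langle h_i,d_i\rangle-\theta^2\|h_i\|^2\tau_i\big)
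\]
is a supermartingale. Thus, given $\F_{\nu(u)}$, we have $P(\max_t\mathcal E_t>y)\le1/y$ and $E\max_t\mathcal E_t^{1/2}\le2$.

Suppose $J_U\ne\emptyset$ and let $t=\nu(u')-1$. Let $\Sigma$ be the sum of the squared maxima of all these paths up to time $t$. Then $Z_U\le4\Sigma$, $\|h_i\|^2\le4\Sigma$ on $J_U$, and $\tau(J_U)\le|U|$. For $\theta=1/(16|U|)$, \eqref{eqPath} gives
\[
\log\mathcal E_t\ge\theta\big(\tfrac12\Sigma-2|U|\big)-4\theta^2\Sigma|U|\ge\frac{Z_U}{256|U|}-\frac18 .
\]
The claim follows, as $2e^{1/16}\le e$.
\end{proof}

\begin{lem}\label{lemKey}
Let $\mathcal I_0,\mathcal I_1,\dots$ be finitely many deterministic partitions into intervals, let $\kappa_s=\lceil\log(s+2)\rceil$, and let $v_0>0$ satisfy $v_0\ge\sum_iE\|d_i\|^2$. There is a random variable $\Xi\ge0$ with $E\sqrt\Xi\le C$ such that for all $s$
\[
\sum_{I\in\mathcal I_s}O(I)^2\le v_0\,\Xi+C\ell_3(s)\sum_{I\in\mathcal I_s:\ \tau(I)>v_0/\kappa_s}\tau(I).
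\]
\end{lem}

\begin{proof}
Fix $v\ge v_0$. The pathwise bounds below hold on the event $\{A_n<v\}$. Divide $[0,v)$ into windows of equal length, and let $I=(a,b]$ be an index interval with $\tau(I)$ at most this length. Then $(A_a,A_b]$ contains at most one division point. Therefore
\begin{equation}\label{eqTwo}
O(I)^2\le3\tau(I)+3\sum_UO(I\cap J_U)^2,
\end{equation}
where $U$ runs through the one or two windows containing $A_a$ and $A_b$. Call $I\in\mathcal I_s$ \emph{light} if $\tau(I)\le v/\kappa_s$, and \emph{heavy} otherwise.

\emph{Light intervals.} Use $\kappa_s$ windows and put $\Gamma_s=c_0v^{-1}\sum_UZ_U$, with $Z_U$ formed from $\mathcal I_s$. By \eqref{eqTwo}, the light intervals contribute at most $3v(1+\Gamma_s/c_0)$. Lemma~\ref{lemExp} and successive conditioning give $E\exp(\kappa_s\Gamma_s)\le e^{\kappa_s}$. So for $x\ge2$
\[
P\big(\max_s\Gamma_s>1+x\big)\le\sum_s(s+2)^{-x}\le C2^{-x},
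\]
and $\|\max_s\Gamma_s\|_2\le C$.

\emph{Heavy intervals.} Let $\mathcal U_q$ be the division of $[0,v)$ into $2^q$ equal windows and
\[
\Gamma'=\frac1v\sum_{q\ge0}\sum_{U\in\mathcal U_q}\Big(O(J_U)^2-4c_0^{-1}|U|\log(q+2)\Big)_+ .
\]
By Lemma~\ref{lemExp} for the trivial partition, each summand has $L_2$-norm at most $C|U|(q+2)^{-2}$. Hence $\|\Gamma'\|_2\le C$.

For a heavy $I\in\mathcal I_s$, choose $q\ge0$ with $v2^{-q-1}<\tau(I)\le v2^{-q}$ and apply \eqref{eqTwo} with $\mathcal U_q$. For fixed $s$, a window of $\mathcal U_q$ is used at most four times, since it contains at most two of the points $A_a$ and at most two of the points $A_b$ that belong to this $q$. Moreover, $2^q<\kappa_s$, so $\log(q+2)\le C\ell_3(s)$. The heavy intervals thus contribute at most
\[
12v\Gamma'+C\ell_3(s)\sum_{I\text{ heavy}}\tau(I).
\]

On $\{A_n<v\}$, we have proved the claim with $v\Xi_v$ in place of $v_0\Xi$, where $\|\Xi_v\|_2\le C$. Let $J$ be the least $j\ge0$ with $A_n<2^jv_0$, and put $\Xi=2^J\Xi_{2^Jv_0}$. As $EA_n\le2v_0$, we have $P(J=j)\le2^{2-j}$. H\"older's inequality gives $E\sqrt\Xi\le C\sum_j2^{j/2}2^{-3j/4}\le C$.
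\end{proof}

We turn to the bootstrap. For an offset $0\le a<p$, let $I_{a,j}=(a+(j-1)p,a+jp]$ for $1\le j\le k_a=[(n-a)/p]$. Note that $k_a\in\{k-1,k\}$. A bootstrap block is obtained by drawing an offset and then one of its $k_a$ intervals uniformly. For nonoverlapping blocks, only $a=0$ occurs.

Write $S^\star_{n,p}[y]$ for the bootstrap process built from $y$. For given $B_1,\dots,B_k$, it is linear in $y$. Let $\omega_h(y)$ be the maximum of $\|y(J)\|$ over intervals $J\subset\{1,\dots,n\}$ with at most $h$ elements.

\begin{lem}\label{lemBoot}
For $p\le n/2$, all $y\in G^n$ and all offsets $a$,
\begin{gather}
\sum_jO_y(I_{a,j})^2\le6T_{m(p)}(y),\label{eqCover}\\
\sup_t\Big\|S^\star_{n,p}[y](t)-\frac1{\sqrt{kp}}\sum_{j\le kt}\big(y(B_j)-E^\star y(B_1)\big)\Big\|\le\frac{15\,\omega_p(y)}{\sqrt{kp}},\label{eqRep}\\
E^\star\|S^\star_{n,p}[y]\|_\infty^2\le CT_{m(p)}(y)/n\le C\M_n(y)^2.\label{eqBoot}
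\end{gather}
\end{lem}

\begin{proof}
Each $I_{a,j}$ meets at most two intervals of $\mathcal D_{m(p)}$, and each of these meets at most three of the $I_{a,j}$. This proves \eqref{eqCover}. Likewise, $\omega_p^2\le2T_{m(p)}$.

As $p\|\bar y_n\|\le2\omega_p$, sums of $y_i-\bar y_n$ over at most $p$ consecutive indices have norm at most $3\omega_p$. This bounds the incomplete last block in $S^\star_{n,p}[y](t)$. The set $\bigcup_jI_{a,j}$ omits at most two such intervals, and the total sum of $y_i-\bar y_n$ is zero. Since $k_a\ge k/2$, we get $k\|E^\star y(B_1)-p\bar y_n\|\le12\omega_p$, and \eqref{eqRep} follows.

Finally, $E^\star\|y(B_1)\|^2\le12T_{m(p)}/k$ by \eqref{eqCover}. So \eqref{eqRep} and Doob's inequality give \eqref{eqBoot}.
\end{proof}

\begin{lem}\label{lemBdd}
Let $(D_i)$ be bounded, stationary, ergodic martingale differences in a finite dimensional space, and $W^D$ a Brownian motion with the covariance of $D_0$. If $p_n^+=o(n)$, then $\max_{p\le p_n^+}\varrho(S^\star_{n,p}[D],W^D)\to0$ in probability.
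\end{lem}

\begin{proof}
Burkholder's inequality gives $EO_D(I)^r\le C_r|I|^{r/2}$ for $r\ge2$. Hence $E\omega_h(D)^8\le Cnh^3$ for $0<h\le n$, and $\omega_{p_n^+}(D)/\sqrt n\to0$ in probability. By \eqref{eqRep} and the invariance principle for triangular arrays under Lindeberg's condition, it suffices to show that $p^{-1}\operatorname{Cov}^\star(D(B_1))\to\operatorname{Cov}(D_0)$ in probability, uniformly in $p\le p_n^+$.

By polarization, we may assume that $D$ is real. We have $(E^\star D(B_1))^2/p\le4\omega_n(D)^2/(k^2p)$, which is uniformly negligible, as is the contribution of one interval $I_{a,k}$ for each offset. It remains to show that
\[
V(p,a)=\frac1n\sum_{j<k}D(I_{a,j})^2\longrightarrow ED_0^2
\]
in probability, uniformly in $a<p\le p_n^+$.

For fixed $(p,a)$, the variables $D(I_{a,j})^2-\sum_{i\in I_{a,j}}D_i^2$ are martingale differences with $L_8$-norm at most $Cp$. Therefore
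\[
E\Big(V(p,a)-\frac1n\sum_{i\le n}D_i^2\Big)^8\le Ck^{-4}.
\]
The pairs $(p,a)$ with $[n/p]=k$ lie in a rectangle with sides $n/k^2$ and $n/k$. Divide it into $k^2$ cells with sides $n/k^3$ and $n/k^2$, and fix one pair in every cell that contains one. Within a cell, corresponding endpoints of the intervals $I_{a,j}$ differ by at most $h=2n/k^2$. So $\sqrt V$ varies by at most $2\omega_h(D)\sqrt{k/n}$ in each cell, and this bound has eighth moment at most $Ck^{-2}$.

Consequently, the probability that one of these errors exceeds $\epsilon$ for some $k\ge[n/p_n^+]$ is at most $C\epsilon^{-8}\sum_{k\ge[n/p_n^+]}k^{-2}\to0$. The ergodic theorem for $D_i^2$ completes the proof.
\end{proof}

The remaining lemmas construct the counterexamples. A random walk has partitions with large quadratic variation, but they depend on the future. We insert waiting times that depend only on the past, in such a way that blocks of one suitable length reproduce such a partition.

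Let $N\ge4$ be a power of two and $K(N)=\frac14\log(\log_2N)$. For $g\in\R^N$, call a dyadic interval $J\subset\{1,\dots,N\}$ \emph{good} if $g(J)^2>K(N)|J|$. The maximal good intervals and the remaining singletons form a partition, whose members we call \emph{clusters}. We call $g$ \emph{successful} if the good intervals cover at least $N/2$ indices.

\begin{lem}\label{lemLabel}
\begin{enumerate}
\item The successful vectors form an open set. For $N\ge N_0$, its standard normal probability is at least $3/4$.
\item There are labels $u_i=u_i(g_1,\dots,g_i)\in\{1,\dots,2^N-1\}$ for $i<N$, and $u^*=u^*(g)\in\{0,\dots,2^N-1\}$, such that $i$ and $i+1$ lie in the same cluster if and only if $u_i\le u^*$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Openness is clear. Let $h=\log_2N$ and let $J_0\subset\dots\subset J_h$ be the dyadic intervals containing a given index. Given the values on $J_{q-1}$, the sum over $J_q\setminus J_{q-1}$ is centered normal with variance $|J_q|/2$. So $J_q$ is good with conditional probability at least $P(g_1>\sqrt{2K(N)})\ge ch^{-1/2}$. The expected proportion of uncovered indices is thus at most $\exp(-c\sqrt h)$, and Markov's inequality applies.

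(2) Call $j<i$ \emph{closed at time $i$} if $j$ and $j+1$ lie in a common good interval contained in $\{1,\dots,i\}$, and \emph{open} otherwise. Let $u_i$ be the midpoint between the largest closed label at time $i$ (or $0$ if there is none) and the smallest open label (or $2^N$ if there is none). By induction, $u_i$ is a multiple of $2^{N-i}$.

We claim that at each time, the open labels decrease strictly in $j$ and exceed all closed labels. This property is preserved when $i$ is added as an open index with label $u_i$. The indices that become closed at time $i+1$ lie in good intervals ending at $i+1$. They form a final segment of the open indices, so they carry the smallest open labels, and the property is again preserved. Take $u^*$ to be the largest closed label at time $N$, or $0$ if there is none.
\end{proof}

A \emph{burst} with parameters $(N,M,F')$ is a finite random sequence defined as follows. Here $M$ is a positive integer and $F'$ is a centered distribution with variance $\sigma^2\in(0,\infty)$. Put $\Lambda=M(2N)^{2^N}$.
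\begin{itemize}
\item The burst begins with $\Lambda$ idle positions.
\item Then there are $N$ \emph{runs}, each consisting of $M$ consecutive independent draws from $F'$. Let $g_i$ be the sum of the $i$-th run divided by $\sigma\sqrt M$. Runs $i$ and $i+1$ are separated by $M(2N)^{u_i}$ idle positions.
\item After the last run, idle positions are added to make the total length $(2N+1)\Lambda$. There are at least $\Lambda$ of them.
\end{itemize}
The idle positions are filled with independent draws from a centered distribution $F_0$ with finite variance. The past determines whether the next position is idle, so the burst consists of martingale differences. It is called successful if $g$ is.

\begin{lem}\label{lemBurst}
Let the burst be successful and $p=M(2N)^{u^*+1}\in[M,\Lambda]$. Let $y$ be the sequence of its run values, with zeros elsewhere. For every partition of $\Z$ into intervals $I$ of length $p$, the intervals meeting a run lie inside the burst, and
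\[
\sum_Iy(I)^2\ge\tfrac14K(N)NM\sigma^2 .
\]
\end{lem}

\begin{proof}
The first claim holds because $p\le\Lambda$. By Lemma~\ref{lemLabel}, the runs of one cluster span at most $2NM(2N)^{u^*}=p$ positions, and different clusters are separated by at least $p$ idle positions. So every $I$ meets at most one cluster, and every cluster meets at most two intervals $I$. The sum is therefore at least $\frac12M\sigma^2\sum_Jg(J)^2$, where $J$ runs through the clusters. Finally, $\sum_Jg(J)^2\ge K(N)N/2$.
\end{proof}

\begin{lem}\label{lemStat}
Let $[p_n^-,p_n^+]$ be a range, $n_1<n_2<\cdots$, and let $\mathcal R_1,\mathcal R_2,\dots$ be disjoint finite sets. For $r\in\bigcup_j\mathcal R_j$, let $\pi_r>0$ and let $(N_r,M_r,F_r)$ be burst parameters, with corresponding $\sigma_r^2$, $\Lambda_r$ and $K_r=K(N_r)$. Assume:
\begin{enumerate}
\item[(a)] $\sum_r\pi_r(2N_r+1)\Lambda_r\le\frac12$ and $\sum_r\pi_rN_rM_r\sigma_r^2<\infty$;
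\item[(b)] each type of burst is successful with probability at least $\frac12$;
\item[(c)] $K_rN_rM_r\sigma_r^2\ge jn_j$ and $p_{n_j}^-\le M_r\le\Lambda_r\le p^+_{n_j}$ for $r\in\mathcal R_j$;
\item[(d)] $n_j\sum_{r\in\mathcal R_j}\pi_r\to\infty$.
\end{enumerate}
Put $w_r=\pi_rN_rM_r$. There is $\mu\in[1,\frac32]$ such that for every centered $F_0$ with finite variance, the bootstrap fails on the range for some stationary, absolutely regular martingale differences with marginal distribution
\begin{equation}\label{eqMarg}
\frac1\mu\Big(\sum_rw_rF_r+\big(\mu-\sum_rw_r\big)F_0\Big).
\end{equation}
\end{lem}

\begin{proof}
Concatenate independent cycles. A cycle is a burst of type $r$ with probability $\pi_r$, and otherwise a single draw from $F_0$. By (a), the mean cycle length $\mu$ lies in $[1,\frac32]$. So there is a stationary version $(Y_i)$. By the renewal reward formula, its marginal distribution is \eqref{eqMarg}, which has finite variance.

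The type of the current cycle together with its values so far is a Markov chain. The states in which the cycle is complete form a positive recurrent atom, and the chain is aperiodic because cycles of length one occur. Hence the stationary chain is absolutely regular, see~\cite[Section 3]{Bra}. The $Y_i$ are martingale differences for its filtration.

For an offset $a$, let $x_{a,i}=Y(I_{a,i})/\sqrt{kp}$ and let $\bar x_a$ be their mean. Define
\[
s_{n,p}^2=\min_a\sum_{i\le k_a}(x_{a,i}-\bar x_a)^2 .
\]
This is the conditional variance of $S^\star_{n,p}(1)$ for nonoverlapping blocks, and a lower bound for it for moving blocks. Let $\hat p_n$ be the smallest maximizer of $s_{n,p}$ in the range.

Let $n=n_j$. By the law of large numbers, the first $[n/4]$ complete cycles lie in $[1,n/2]$ with probability tending to one. By (b) and (d), with probability tending to one, one of them is a successful burst with type in $\mathcal R_j$. Take the first such burst, with $p$ and $y$ from Lemma~\ref{lemBurst}. Let $z$ be the sequence of its idle values, with zeros elsewhere.

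Given the positions and types of all cycles and all run values, $p$ is fixed and the idle values are independent draws from $F_0$. Doob's inequality gives $T_{m(p)}(z)=O_P(n)$. On the intervals that meet a run of this burst, $Y=y+z$. So Lemma~\ref{lemBurst}, (c) and \eqref{eqCover} yield
\[
\min_a\Big(\sum_ix_{a,i}^2\Big)^{1/2}\ge\tfrac12\sqrt j-O_P(1).
\]
Also, $k_a\bar x_a^2\le2\omega_n(Y)^2/n=O_P(1)$. Hence $s_{n_j,\hat p_{n_j}}\to\infty$ in probability.

It remains to show that this rules out weak convergence. Let $s=s_{n,p}>0$, let $\varphi$ be the conditional characteristic function of $S^\star_{n,p}(1)$, and let $Z_i=Y(B_i)/\sqrt{kp}$. Then
\[
|\varphi(t)|^2\le\exp\big(-kE^\star[1-\cos t(Z_1-Z_2)]\big).
\]
Use $1-x^{-1}\sin x\ge\frac17\min(x^2,1)$, and condition on $Z_2$ and on the offset of $B_1$:
\[
s\int_0^{1/s}kE^\star[1-\cos t(Z_1-Z_2)]\,dt\ge\frac17\min_a\inf_{x\in\R}\sum_{i\le k_a}\min\Big(\frac{(x_{a,i}-x)^2}{s^2},1\Big)\ge\frac17 .
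\]
So $|\varphi(t)|^2\le e^{-1/7}$ for some $t\in[0,1/s]$. Characteristic functions of a weakly convergent sequence are equicontinuous at $0$. Passing to almost surely convergent subsequences, we see that $\hat p_n$ is not consistent.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thMax}]
(1) Apply Lemma~\ref{lemKey} with $v_0=\sum_iE\|d_i\|^2$. The last sum there is at most $A_n$, and $EA_n=2v_0$. This gives the upper bound.

For the lower bound, we may assume that $R$ is large. Let $N$ be the largest power of two with $2^N\le R$. Take a burst with $M=1$, standard normal runs and zeros at the idle positions, and the partitions into intervals of length $(2N)^u$ for $1\le u\le2^N$. The total variance is $N$. By Lemmas~\ref{lemLabel} and~\ref{lemBurst}, with probability at least $3/4$ one of the partitions gives a sum of squares of at least $K(N)N/4\ge c\ell_3(R)N$.

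(2) By homogeneity, assume $E\Phi(\|d_i\|)\le1$ for all $i$. Apply Lemma~\ref{lemKey} with $v_0=n$ and $\mathcal I_s=\mathcal D_{m(n)-s}$. Let $I\in\mathcal I_s$ with $\tau(I)>n/\kappa_s$, and put $t_s=2^s/(4\kappa_s)$. As $|I|\le2n2^{-s}$, the indices with $\tau_i\le t_s$ contribute at most half of $\tau(I)$. Since $\ell_3(s)\le C\ell_4(t_s)$, we get $\ell_3(s)\tau(I)\le C\sum_{i\in I}\tau_i\ell_4(\tau_i)$. Hence
\[
\M_n(d)^2\le\Xi+\frac Cn\sum_{i=1}^n\tau_i\ell_4(\tau_i).
\]
The function $x\ell_4(x)$ is within a factor two of the convex function $\int_0^x\ell_4$. Moreover, $\ell_4(2x)$ and $\ell_4(x^2)$ are at most $2\ell_4(x)$. So Jensen's inequality gives $E\tau_i\ell_4(\tau_i)\le CE\Phi(\|d_i\|)\le C$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMean}]
Assume first \eqref{HP}. For each $j$, the variables $d_i^j=\mathcal P_iY_{i+j}$ are stationary martingale differences, and $Y_i=\sum_jd^j_{i-j}$. Fix $\epsilon>0$. For finitely many $j$, approximate $d_0^j$ by a simple $\F_0$-measurable variable, apply $\mathcal P_0$, and shift in time. This gives bounded, finite dimensional, stationary martingale differences $\tilde d^j$, equal to zero for all other $j$, with
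\[
\sum_j\|d_0^j-\tilde d_0^j\|_\Phi\le\epsilon .
\]
Put $\tilde Y_i=\sum_j\tilde d^j_{i-j}$ and $D_i=\sum_j\tilde d_i^j$. As $\M_n$ is a seminorm, Theorem~\ref{thMax} gives
\begin{equation}\label{eqApp}
E\M_n(Y-\tilde Y)\le C\epsilon .
\end{equation}
Sums of $\tilde Y-D$ over intervals telescope and are bounded by a constant depending on $\epsilon$. So $T_{m(p)}(\tilde Y-D)/n\le C_\epsilon/p$.

Furthermore, $\|D_0-\sum_jd_0^j\|_2\le\epsilon$. Consider a Brownian motion with the joint covariance of these two variables. By Doob's inequality, $\varrho(W^D,W)\le2\epsilon$. By linearity and \eqref{eqBoot}, we obtain for all $p$ in the range
\[
\varrho(S^\star_{n,p}[Y],W)\le C\M_n(Y-\tilde Y)+\frac{C_\epsilon}{\sqrt{p_n^-}}+\varrho(S^\star_{n,p}[D],W^D)+2\epsilon .
\]
Now use Lemma~\ref{lemBdd} and \eqref{eqApp}, and let $\epsilon\to0$.

Under \eqref{H2}, approximate in $L_2$ instead. If $p_n^+/p_n^-$ is bounded, $m(p)$ takes a bounded number of values on the range, and we restrict the maximum in $\M_n$ to these. Then \eqref{eqApp} follows from Doob's inequality $ET_m(d)\le16nE\|d_0\|^2$ for stationary martingale differences, and the rest is unchanged. The same approximation reduces the known statement $S_n\Rightarrow W$ to the invariance principle for $D$.
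\end{proof}

\begin{proof}[Proof of Theorem~\ref{thCov}]
We may assume $EX_0=0$. The decomposition in the last proof and Doob's inequality give $EO_X(I)^2\le C|I|$. Summing over dyadic scales, we get for $n\ge2$
\[
E\M_n(X)^2\le C\log n,\qquad E\max_{m\le n}m\|\bar X_m\|^2\le C\log n .
\]
As $m(\hat V_m-V_X)=\sum_{i\le m}Y_i-m\bar X_m^{\otimes2}$, it follows that $\|W_n-S_n\|_\infty\to0$ in probability. Expanding the tensor squares in the bootstrap process gives
\[
\|W^\star_{n,p}-S^\star_{n,p}[Y]\|_\infty\le\sqrt n\|\bar X_n\|^2+\frac3{(kp)^{3/2}}\max_{m\le kp}\Big\|\sum_{i\le m}X_i^\star\Big\|^2 .
\]
Here $\|\sum_{i\le m}X_i^\star\|\le\sqrt{kp}\,\|S^\star_{n,p}[X]\|_\infty+kp\|\bar X_n\|$ and $\sqrt n\|\bar X_n\|\le\M_n(X)$. By \eqref{eqBoot},
\begin{equation}\label{eqCent}
\max_{p\le n/2}E^\star\|W^\star_{n,p}-S^\star_{n,p}[Y]\|_\infty\le\frac{C\M_n(X)^2}{\sqrt n}.
\end{equation}
The right side tends to $0$ in probability, which proves the first statement.

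Now assume \eqref{eqNED}. We may take $a_m$ nonincreasing. Then $a_m=O(m^{-(2+2\delta')/\delta'})$ and $\beta_m=O(m^{-(4+\delta')/\delta'})$. Let $X^{(m)}=E[X_0|\xi_{-m},\dots,\xi_m]$ and $Z_m=(X^{(m)})^{\otimes2}$. For $q\ge2$ close to $2$, define $t$ and $\vartheta$ by
\[
\frac1t=\frac1q-\frac1{4+\delta}=\frac\vartheta2+\frac{1-\vartheta}{4+\delta}.
\]
H\"older's inequality and interpolation give $\|X_0^{\otimes2}-Z_m\|_q\le C\|X_0-X^{(m)}\|_t\le Ca_m^{\vartheta/2}$.

By Berbee's lemma~\cite{Ber}, there is a copy of $Z_m$ that is independent of $\F_{-2m}$ and differs from $Z_m$ with probability at most $\beta_m$. Therefore $\|E[Z_m|\F_{-2m}]-EZ_m\|_q\le C\beta_m^{1/q-2/(4+\delta)}$.

For $q=2$, these two bounds decay polynomially with exponents
\[
\frac{\delta}{4+2\delta}\cdot\frac{2+2\delta'}{\delta'}>\frac12\qquad\text{and}\qquad\frac{\delta}{2(4+\delta)}\cdot\frac{4+\delta'}{\delta'}>\frac12 .
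\]
By continuity, there are $q>2$ and $\gamma>1-1/q$ with
\[
\|E[Y_0|\F_{-m}]\|_q+\|Y_0-E[Y_0|\F_m]\|_q\le Cm^{-\gamma}.
\]
The inequalities of H\"older and Burkholder yield
\[
\sum_{m<|j|\le2m}\|\mathcal P_jY_0\|_q\le Cm^{1-1/q}\Big(\sum_{|j|>m}\|\mathcal P_jY_0\|_q^q\Big)^{1/q}\le Cm^{1-1/q-\gamma}.
\]
Summing over powers of two proves \eqref{HP}. The same bounds hold with $X_0$ and $X^{(m)}$ in place of their tensor squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thFail}]
We verify the assumptions of Lemma~\ref{lemStat}.

(1) Let $\mathcal R_j=\{j\}$ and choose $N_j\ge N_0$ with $K_j\ge j^4$. Then choose $n_j>n_{j-1}$ such that
\[
p^+_{n_j}/p^-_{n_j}\ge(2N_j)^{2^{N_j}},\qquad j(2N_j+1)p^+_{n_j}/n_j\le2^{-j-1}.
\]
Put $M_j=p^-_{n_j}$ and $\pi_j=j/n_j$. Let $F_j$ be centered normal with variance $jn_j/(K_jN_jM_j)$, and $F_0$ standard normal. Then $\Lambda_j\le p^+_{n_j}$ and $\pi_jN_jM_j\sigma_j^2\le j^{-2}$, so (a)--(d) hold.

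(2) After a reflection, we may assume $\int_0^\infty\Phi\,dF=\infty$. We first split off centered pieces of $F$ with large variance. Let
\[
b=\int_{(-\infty,0)}|x|\,dF>0,\qquad b_r=\int_{[2^r,2^{r+1})}x\,dF .
\]
We only use integers $r\ge r_0$ with $b_r>0$, where $r_0$ is large. Define $w_r>0$ and the distribution $F_r$ by
\[
w_rF_r=F|_{[2^r,2^{r+1})}+\frac{b_r}bF|_{(-\infty,0)} .
\]
Each $F_r$ is centered, and $\sum_rw_rF_r\le F$ because $\sum_rb_r\le b$. We have $w_r\le Cb_r\le C2^{-r}$ and $w_r\sigma_r^2\ge2^rb_r$. Hence $\sigma_r^2\ge c2^r$.

Let $N_r$ be the largest power of two with $2^{N_r}\le\sqrt r$. Then $(2N_r)^{2^{N_r}}=2^{o(r)}$ and $K_r\ge c\ell_4(2^{r+1})$. Therefore
\[
\sum_rw_r\sigma_r^2<\infty,\qquad\sum_rK_rw_r\sigma_r^2=\infty .
\]
Group the indices into consecutive finite sets $\mathcal R_j$ with $\sum_{r\in\mathcal R_j}K_rw_r\sigma_r^2\ge j^2$. Note that $r\ge j$ on $\mathcal R_j$. For $r\in\mathcal R_j$, put
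\[
M_r=\Big\lceil\frac{jn_j}{K_rN_r\sigma_r^2}\Big\rceil,\qquad\pi_r=\frac{w_r}{N_rM_r}.
\]
Choose $n_j>n_{j-1}$ so large that for all $r\in\mathcal R_j$, the quotient defining $M_r$ is at least $j$ and (b) holds. The latter is possible by Lemma~\ref{lemLabel} and the central limit theorem for $F_r$. Take the range $p_n^-=j$, $p_n^+=[n/j]$ for $n_j\le n<n_{j+1}$.

The number $\pi_r(2N_r+1)\Lambda_r$ does not depend on $M_r$ and is at most $2^{-r+o(r)}$. So (a) holds if $r_0$ is large. For large $r_0$, we also have $\Lambda_r\le jn_j2^{-r+o(r)}\le n_j/j$, which gives (c). Finally, $n_j\pi_r\ge K_rw_r\sigma_r^2/(2j)$, which gives (d). The distribution
\[
F_0=\frac{\mu F-\sum_rw_rF_r}{\mu-\sum_rw_r}
\]
is centered with finite variance, and with this choice \eqref{eqMarg} equals $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thIff}]
With $\xi_i=X_i$, both $(X_i)$ and $(Y_i)$ are square integrable martingale differences. Under (1), $E\Phi(\|Y_0\|_{\HS})<\infty$. So Theorem~\ref{thCov} gives the statement on deterministic rules and shows that (1) implies (2). Clearly, (2) implies (3).

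Suppose that (1) is false. Let $v=\int x^2dQ$ and let $F$ be the image of $Q$ under $x\mapsto x^2-v$. Let $(\zeta_i)$ be the sequence from Theorem~\ref{thFail}(2) for this $F$. Take a unit vector $h\in H$ and independent symmetric signs $\eta_i$, independent of $(\zeta_i)$, and put
\[
X_i=\eta_i\sqrt{\zeta_i+v}\;h .
\]
This is an absolutely regular homoscedastic white noise with $\|X_0\|\sim Q$ and $Y_i=\zeta_ih^{\otimes2}$. The inconsistent rule for $(\zeta_i)$ is admissible and is a function of $X_1,\dots,X_n$. By \eqref{eqCent}, it is inconsistent for the covariance operator too, so (3) is false.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corCP}]
(1) By Theorem~\ref{thCov}, $C\!S_n$ converges weakly to $\sup_t\|W(t)-tW(1)\|_{\HS}$, and so does $C\!S_n^\star$ conditionally, in probability. The limit is the norm of a nonzero centered Gaussian element of a separable Banach space, so its distribution function is continuous. This gives the level.

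(2) Let the common mean be $0$, and put $\Delta=\|V_{X'}-V_{X''}\|_{\HS}$ and $y_i=X_i^{\otimes2}-V_{X'}$. Let $Y'$ and $Y''$ be the sequences \eqref{eqY} for $X'$ and $X''$. Then $O_y(I)\le O_{Y'}(I)+O_{Y''}(I)+|I|\Delta$. By Theorem~\ref{thMax} and \eqref{HP}, $\M_n(Y')$ and $\M_n(Y'')$ are bounded in probability. So \eqref{eqBoot} gives
\[
E^\star\|S^\star_{n,\hat p_n}[y]\|_\infty^2\le O_P(1)+C\hat p_n\Delta^2=o_P(n).
\]
The inequality \eqref{eqCent} holds for any data, and $\M_n(X)\le\M_n(X')+\M_n(X'')$. Hence the critical value is $o_P(\sqrt n)$. On the other hand, the term $m=[\theta n]$ and the ergodic theorem show that $C\!S_n/\sqrt n\ge\theta(1-\theta)\Delta-o_P(1)$.
\end{proof}

\end{document}
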